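# ALTERNATING CONVOLUTION AND MOREAU ENVELOPE TO EMULATE OBJECTIVE PERTURBATION FOR DP LEARNERS WITH CONVEX LIPSCHITZ LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Objective Perturbation (OP) returns a point at which the gradient of the objective is Gaussian, so no single coordinate of that gradient grows with the dimension. For nonsmooth losses OP is not differentially private (DP), and smoothing at bandwidth $\mu$ calls for a regularizer of strength $1/\mu$. We show that the price of nonsmoothness is only logarithmic.

Consider $n$ convex $L$-Lipschitz losses on a domain of radius $R$, a resolution $r\le R$, and $\rho\le1$. We give a $\rho$-zero-concentrated DP (zCDP) algorithm whose output is within $r$ of an exact minimizer of the *unsmoothed* objective plus a linear term $\langle b,\theta\rangle$. In every dimension, $b$ has mean zero and is dominated in convex order by $\mathcal N(0,\nu^2I)$, where $\nu=O(L\log(2nR/r)/\sqrt\rho)$. The algorithm can be simulated to total variation $\beta$ with $\mathrm{poly}(nR/(r\beta))$ solver calls.

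For large $n$, a factor $\sqrt{\log(R/r)}$ is necessary under zCDP. If the law of $b$ may not depend on the data, as in classical OP, then $(1,\delta)$-DP costs a factor of order $\min\{n,R/r,1/\delta\}$ in noise or regularization. We apply the algorithm to groupwise calibration of quantile regression and to market-clearing prices for divisible goods.

## 1 INTRODUCTION

Objective Perturbation (Chaudhuri et al., 2011; Kifer et al., 2012) is among the oldest methods in private convex optimization. It adds a random linear term $\langle b,\theta\rangle$, which we call the *tilt*, to the summed loss and releases the minimizer. OP is usually judged by its excess risk, but it guarantees more. The gradient of the objective at the output equals $-b$, so each optimality condition is violated by only $\widetilde O(L/\varepsilon)$, however large the dimension $d$ is.

These conditions are often the purpose of the computation. In quantile regression, a coordinate of the gradient is the miscoverage of one group of individuals. In the dual of an allocation problem, it is the excess supply of one good. Both problems are built from the nonsmooth function $\max\{0,x\}$. OP fails to be private on them, because the minimizer can land on the kink of an individual's loss.

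Chen & Chua (2025) restore privacy for losses with a low-rank $\ell_1$ structure. Their algorithm C-OP convolves the loss with a kernel of bandwidth $\mu$ and then runs OP. Its ridge coefficient is proportional to $1/(\mu\varepsilon)$, so reducing the smoothing error enlarges the ridge term in the optimality conditions. They control this conflict by assuming that the optimal residuals stay away from the kinks. They ask whether that assumption and the $\ell_1$ structure can be dropped.

For excess risk alone, other methods are already optimal without either restriction (Bassily et al., 2019; Feldman et al., 2020). For the gradient, localization methods give Euclidean bounds, with a privacy term $\widetilde O(L\sqrt d/\varepsilon)$ on the scale of the summed loss (Arora et al., 2023). Such a bound allows all of the error to fall on one group or one good. The available guarantees for a single coordinate are thus polynomial in $d$ or in $1/\mu$.

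We remove both dependences. Chen and Chua treat convolution and Moreau envelope as competitors, and our approach alternates them over logarithmically many scales. The envelope limits how strongly the gradient reacts to noise. The convolution accounts in advance for the noise that will be added later. Noisy gradient descent on the resulting sequence of objectives has gradients that form a martingale with dimension-free increments.

**Our contributions.** First, for all convex Lipschitz losses on a bounded domain, we privately output a point within $r$ of an unsmoothed OP solution with a data-dependent tilt. Every convex function of that tilt has expectation at most its value for Gaussian noise of scale $O(L\log(2nR/r)/\sqrt\rho)$ (Theorem 4.3). To our knowledge, this is the first coordinatewise guarantee for general nonsmooth convex losses that is polylogarithmic in both $d$ and $1/r$.

Second, we show how far this can be improved. Under zCDP and for large $n$, the logarithm can at best be replaced by its square root. A data-independent tilt is exponentially worse, up to caps of $n$ and $1/\delta$ (Theorem 4.7).

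Third, we give applications to quantile regression and markets (Section 4.3), and a simulation whose number of solver calls is polynomial and independent of $d$ (Theorem 5.1).

**Related works.** Recent analyses and variants of OP assume smoothness (Redberg et al., 2023; Cortild & Cartis, 2026; Watkins & Arora, 2026). Neel et al. (2020) treat nonsmooth losses by adding output noise. Bassily et al. (2014) show that Huberizing the hinge loss makes OP suboptimal, a precursor of Theorem 4.7(2).

Our geometric schedule comes from localization (Feldman et al., 2020) and recursive regularization (Allen-Zhu, 2018; Arora et al., 2023), which are the closest algorithms. The martingale property is a discrete form of a familiar fact in stochastic control, known for instance for the Föllmer drift (see Lehec, 2013). What is new is that a recursion with this property also preserves sensitivity at every scale. Our simulation adapts multilevel Monte Carlo and multilevel Picard iteration (Giles, 2008; E et al., 2021).

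## 2 PRELIMINARIES

Two datasets of size $n$ are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal D)\in S]\le e^\varepsilon\Pr[\mathcal A(\mathcal D')\in S]+\delta$ for all neighbors and all events $S$.

**Definition 2.1 (zCDP).** An algorithm is $\rho$-zCDP if, for all neighbors and all $\alpha>1$, the Rényi divergence of order $\alpha$ between its output laws is at most $\alpha\rho$.

We use four facts from Bun & Steinke (2016).

- Adding $\mathcal N(0,s^2I)$ to a statistic of Euclidean sensitivity $S$ is $S^2/(2s^2)$-zCDP.
- Parameters add under adaptive composition and are preserved by post-processing.
- On datasets that differ in $K$ records, the output laws have KL divergence at most $K^2\rho$.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

Thus $\rho=\varepsilon^2/(9\ln(1/\delta))$ gives $(\varepsilon,\delta)$-DP when $\varepsilon\le1$ and $\delta\le1/e$.

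**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(R)$ for the centered closed ball of radius $R$, and $\xi,\xi_0,\xi_1,\dots$ for independent $\mathcal N(0,I_d)$ vectors. The Moreau envelope is $\mathsf M_hH(w):=\min_\theta\{H(\theta)+\|\theta-w\|^2/(2h)\}$, and $\mathrm{prox}_{hH}(w)$ is the minimizer. The *convex order* $X\preceq Y$ means that $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for every convex $\phi:\mathbb R^d\to\mathbb R$.

**Assumption 2.2 (Convex Lipschitz models).**

1. **(Loss)** For each record $z$, the function $f(\cdot;z):\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz.
2. **(Boundedness)** The public regularizer $\psi$ is closed, proper and convex, and equals $+\infty$ outside $\mathcal B(R)$.

The regularizer may simply be the indicator of a constraint set. The objective is
$$G(\theta):=\sum_{i=1}^nf(\theta;z_i)+\psi(\theta).$$

**Definition 2.3 (Emulating OP).** An algorithm *$r$-emulates OP with tilt $b$* if, on every dataset, its output $\widehat\theta$ can be coupled with random vectors $\widetilde\theta$ and $b$ such that almost surely
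$$\|\widehat\theta-\widetilde\theta\|\le r,\qquad \widetilde\theta\in\arg\min_\theta\{G(\theta)+\langle b,\theta\rangle\}.$$

Only $\widehat\theta$ is released. The law of $b$ may depend on the dataset.

## 3 THE ALGORITHM

Algorithm 1 builds a sequence of maps from the finest scale to the coarsest. It then passes through them in reverse order, with one Gaussian step at each scale.

> **Algorithm 1** Multiscale Objective Perturbation (M-OP)
>
> **Input:** dataset $\mathcal D$, privacy parameter $\rho\in(0,1]$, resolution $r\in(0,R]$. Set
> $$h=\frac r{nL},\quad \Delta=\frac{2r}n,\quad T=\Big\lceil\log_2\frac{2R}\Delta\Big\rceil,\quad\sigma=\sqrt{\frac{T+4}{2\rho}},\quad\mu_t=\sigma2^t\Delta .$$
>
> 1. Starting from $P_0=\mathrm{prox}_{hG}$, define
> $$\overline P_t(u)=\mathbb E\,P_t(u+\mu_t\xi),\qquad P_{t+1}(w)=\overline P_t\Big(\frac{w+P_{t+1}(w)}2\Big).\tag{1}$$
> 2. Let $u_T$ be the fixed point of $\overline P_T$, and draw $w_T=u_T+\mu_T\xi_T$.
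> 3. For $t=T-1,\dots,0$, set $u_t=\frac12\big(w_{t+1}+P_{t+1}(w_{t+1})\big)$ and draw $w_t=u_t+\mu_t\xi_t$.
> 4. **Return** $\widehat\theta=\mathrm{prox}_{h\psi}(w_0)$.

Until Section 5 we treat the maps in (1) as evaluated exactly.

### 3.1 ALTERNATING SMOOTHING

**Lemma 3.1 (Properties of $P_t$).** *Under Assumption 2.2, equation (1) defines the maps $P_t$ uniquely, and the following hold.*

1. *$P_t$ and $\overline P_t$ are 1-Lipschitz and take values in $\mathcal B(R)$.*
2. *Replacing one record changes each of them by at most $2^t\Delta$ at every point.*
3. *$\overline P_T$ is $\frac12$-Lipschitz. Its unique fixed point $u_T$ has sensitivity at most $2^{T+1}\Delta$.*
4. *Let $h_t=2^th$, $V_0=\mathsf M_hG$, and $V_{t+1}=\mathsf M_{h_t}\big(\mathbb E\,V_t(\cdot+\mu_t\xi)\big)$. Then $P_t(w)=w-h_t\nabla V_t(w)$.*

By part 4, each $V_{t+1}$ is a Moreau envelope of a convolution of $V_t$, and Step 3 reads
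$$w_t=w_{t+1}-h_t\nabla V_{t+1}(w_{t+1})+\mu_t\xi_t .$$
So M-OP is noisy gradient descent with halving step sizes, in which one layer of smoothing is removed after each step.

### 3.2 PRELIMINARY RESULTS

Sensitivity and bandwidth both double from one level to the next. Every iteration of Step 3 therefore has the same privacy cost.

**Theorem 3.2 (Privacy Guarantee).** *Under Assumption 2.2, releasing $(w_T,\dots,w_0)$, and hence $\widehat\theta$, is $\rho$-zCDP.*

The proof involves no Jacobian determinant, which is why the rank of the loss plays no role.

## 4 GAUSSIAN DOMINATION AND THE PRICE OF NONSMOOTHNESS

### 4.1 USE A MARTINGALE TO REMOVE THE BIAS

Centered noise in the parameter need not give centered noise in the gradient. For example, let $P$ be the projection onto the cone $\{x:x_1\ge\|(x_2,\dots,x_d)\|\}$. The residual $w-P(w)$ vanishes at $w=0$. At $w=\mu\xi$, its first coordinate has mean $-(\frac12+o(1))\mu\sqrt d$, because the noise in all other coordinates pushes it the same way. Recursion (1) cancels this effect exactly.

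**Lemma 4.1 (Residuals Form a Martingale).** *Let $M_t:=2^{-t}(w_t-P_t(w_t))$ for $0\le t\le T$, and let $M_{T+1}:=0$. Conditionally on $\xi_T,\dots,\xi_{t+1}$, the vector $M_t$ has mean $M_{t+1}$ and is a $2\sigma\Delta$-Lipschitz function of $\xi_t$.*

The next lemma is the Brownian form of the Maurey–Pisier comparison (see Pisier, 1986). We include its proof for completeness.

**Lemma 4.2 (Lipschitz Images of a Gaussian).** *If $\Phi:\mathbb R^d\to\mathbb R^d$ is $C$-Lipschitz, then $\Phi(\xi)-\mathbb E\Phi(\xi)\preceq C\xi$.*

### 4.2 GUARANTEE OF M-OP

**Theorem 4.3 (M-OP Performance).** *Suppose Assumption 2.2 holds, $0<\rho\le1$, and $0<r\le R$. Then M-OP is $\rho$-zCDP and $r$-emulates OP with a tilt that satisfies, on every dataset,*
$$b\preceq\nu\xi,\qquad\nu:=\frac{3L\big(\lceil\log_2(nR/r)\rceil+3\big)}{\sqrt\rho}.$$

Linear test functions give $\mathbb Eb=0$. Any norm $\|\cdot\|_*$ satisfies $\mathbb E\|b\|_*\le\nu\,\mathbb E\|\xi\|_*$. Exponential test functions and a union bound give, for $\zeta\in(0,1)$,
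$$\Pr[\|b\|_\infty>\gamma]\le\zeta,\qquad\gamma:=\nu\sqrt{2\ln(2d/\zeta)}.\tag{2}$$
Note that $\gamma\ge L$. More generally, any bound for unsmoothed OP that is convex in the tilt transfers to $\widetilde\theta$.

The usual risk analysis of OP also carries over, with no condition on ranks or residuals.

**Corollary 4.4 (Generalization Risk).** *Suppose Assumption 2.2(1) holds, the records are i.i.d., and $F(\theta):=\mathbb E_zf(\theta;z)$ has a minimizer $\theta^*\in\mathcal B(R)$. Run M-OP with $r=R/n$ and $\psi=n\lambda\|\cdot\|^2$ on $\mathcal B(R)$, where $\lambda=R^{-1}\sqrt{L^2/n+d\nu^2/(4n^2)}$. Then*
$$\mathbb EF(\widehat\theta)-F(\theta^*)\le\frac{3LR}{\sqrt n}+\frac{R\nu\sqrt d}n .$$

This rate is not new: it is within a factor $O(\log n)$ of the known optimum. It shows that controlling the tilt costs little in risk.

### 4.3 SOME SPECIAL CASES

**Unconstrained problems.** A small $\ell_1$ penalty keeps the solution away from the boundary. The guarantee then applies to the gradient of the loss itself.

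**Corollary 4.5 (Coordinatewise Stationarity).** *Suppose Assumption 2.2(1) holds, $f\ge0$, and $f(0;z)\le B$ for some $B>0$. Run M-OP with $R=2nB/L$, any $r\le R$, and $\psi=2\gamma\|\cdot\|_1$ on $\mathcal B(R)$. With probability at least $1-\zeta$, the output is within $r$ of a point at which $\sum_if(\cdot;z_i)$ has a subgradient $g$ with $\|g\|_\infty\le3\gamma$.*

**Quantile regression.** Let $x_i\in\{0,1\}^d$ indicate which of $d$ overlapping groups contain individual $i$, with at most $k$ groups per individual. Let $|y_i|\le B$, and take the pinball loss at level $\tau$, so that $L=\sqrt k$. Subgradients have the form $\sum_i(\omega_i-\tau)x_i$. Here $\omega_i\in[0,1]$ equals 1 if $y_i$ is below the prediction and 0 if it is above.

Corollary 4.5 therefore gives the following with probability at least $1-\zeta$, simultaneously for every group $S$:
$$\#\{i\in S:y_i<\langle x_i,\widehat\theta\rangle-r\sqrt k\}-3\gamma\ \le\ \tau|S|\ \le\ \#\{i\in S:y_i\le\langle x_i,\widehat\theta\rangle+r\sqrt k\}+3\gamma .$$
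Each group is calibrated on the sample to within $\widetilde O(\sqrt k/\varepsilon)$ individuals. The number of groups and the tolerance $r$ enter only through logarithms. Jung et al. (2023) use these optimality conditions, without privacy, for groupwise conformal prediction.

**Market-clearing prices.** There are $d$ divisible goods with public supplies $c_j\ge c_{\min}$. Agent $i$ privately holds a compact convex set $X_i\subseteq\mathbb R^d_+\cap\mathcal B(L)$ containing $0$, and a continuous concave valuation $v_i:X_i\to[0,1]$. Let $\mathrm{OPT}$ be the largest total value of a feasible allocation. Given a tolerance $\eta\in(0,1]$ and prices $\theta$, the agent takes the bundle
$$x_i(\theta):=\arg\max_{x\in X_i}\Big\{v_i(x)-\langle\theta,x\rangle-\frac{\eta}{2L^2}\|x\|^2\Big\}.\tag{3}$$
Its utility is within $\eta/2$ of the agent's best at those prices.

**Corollary 4.6 (Private Prices).** *Define $\gamma$ by (2) with $R=2n/L$ and $r=\eta/(nL)$, so that*
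$$\gamma=O\Big(L\log(2n/\eta)\sqrt{\log(2d/\zeta)/\rho}\Big).$$
*If $c_{\min}\ge4\gamma$, then M-OP yields $\rho$-zCDP prices $\widehat\theta\ge0$ for which the bundles $x_i(\widehat\theta)$ satisfy the following with probability at least $1-\zeta$.*

1. *No good is over-allocated.*
2. *Every good priced above $r$ has at most $4\gamma$ units unsold.*
3. *The total value is at least $(1-4\gamma/c_{\min})\mathrm{OPT}-3n\eta$.*

Each bundle depends only on the prices and on its owner's record. The allocation is therefore jointly DP, by the billboard lemma of Hsu et al. (2014).

With $\eta=n^{-2}$, a supply of $\widetilde O(L/(\alpha\varepsilon))$ gives value $(1-\alpha)\mathrm{OPT}-3/n$. For comparison, Huang & Zhu (2018), improving on Hsu et al. (2016), obtain $\mathrm{OPT}-\alpha n$ for packing with supply $\widetilde O(\sqrt d/(\alpha\varepsilon))$. They show that this supply is nearly optimal for demands in $[0,1]^d$. Corollary 4.6 replaces $\sqrt d$ by the Euclidean size of one bundle. For unit demand, where $L=1$, Hsu et al. (2014) need supply $\widetilde O(1/(\alpha^3\varepsilon))$, although their allocation is integral and ours is fractional.

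**Nonexpansive maps.** The privacy and domination proofs use only parts 1 and 2 of Lemma 3.1 at $t=0$. So let $P_0:\mathbb R^d\to\mathcal B(R)$ be any data-dependent 1-Lipschitz map with pointwise sensitivity at most $\Delta\le2R$. Then Steps 1–3 release, under $\rho$-zCDP, a point with
$$w_0-P_0(w_0)\preceq\Delta(T+3)\sqrt{2/\rho}\;\xi.\tag{4}$$
This covers resolvents of maximal monotone operators on bounded domains, such as those of convex–concave saddle problems.

### 4.4 COMPARE TO DATA-INDEPENDENT NOISE

The limits of emulation already appear for the median. Let $d=1$ and $f(\theta;(a,y))=aL|\theta-y|$, where $a\in\{0,1\}$ and $|y|\le R$. Let $\psi$ be convex and $\Lambda$-Lipschitz on its domain $[-R,R]$.

**Theorem 4.7 (Lower Bounds).** *Suppose an algorithm $r$-emulates OP for this problem, with $\mathbb Eb^2\le s^2$ on every dataset. Let $N:=\lfloor R/(4r)\rfloor\ge16$ and $K:=1+\lfloor(\Lambda+2s)/L\rfloor$.*

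1. *If the algorithm is $\rho$-zCDP, then $K\ge\min\big\{n,\sqrt{\ln N/(2\rho)}\big\}$.*
2. *If it is $(\varepsilon,\delta)$-DP and $b$ has the same law on all datasets, then $K\ge\min\big\{n,\frac1{4(e^\varepsilon/N+\delta)}\big\}$.*

Part 1 is a standard packing argument. With Theorem 4.3, it places the cost of resolution $r$ between $\sqrt{\log(R/r)}$ and $\log(nR/r)$ when $n$ is large.

Part 2 shows that domination by a Gaussian cannot be strengthened to equality in law at a logarithmic noise level, when $n$ and $1/\delta$ are large. It also explains the factor $1/\mu$ in smoothing-based OP. In one dimension, a kernel supported in $[-r,r]$ moves the minimizer by at most $r$, since the smoothed slope at $\theta$ lies between the original slopes at $\theta\pm r$. Such smoothing followed by OP is therefore subject to part 2, whatever the noise law.

## 5 COMPUTATION

The maps in (1) contain expectations nested to depth $T$, so direct sampling has quasi-polynomial cost. A multilevel estimator reduces this to a polynomial. A *solver call* is one evaluation of $\mathrm{prox}_{hG}$, which is an ordinary ridge-regularized problem with a linear term.

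**Theorem 5.1 (Simulation).** *In the setting of Theorem 4.3, let $\beta\in(0,1)$. There is an algorithm that makes $(2nR/(r\beta))^{O(1)}$ solver calls and whose output law is within total variation $\beta$ of that of M-OP on every dataset. Each call needs only Euclidean accuracy $R\,(r\beta/(2nR))^{O(1)}$.*

If M-OP is $(\varepsilon,\delta)$-DP, the simulation is $(\varepsilon,\delta+(1+e^\varepsilon)\beta)$-DP. Corollaries 4.5 and 4.6 hold for it with failure probability $\zeta+\beta$.

## 6 CONCLUSION

**Limitation of our work.** The upper and lower bounds differ in the power of the logarithm, and the first lower bound is for zCDP only. M-OP also gives up the single solve that makes OP convenient. The polynomial in Theorem 5.1 has high degree, and it is polynomial in $n$ only when $r/R$ and $\delta$ are inverse polynomial. We make no claim of practicality and report no experiments.

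For convex Lipschitz losses on a bounded domain, the Gaussian optimality conditions of OP survive nonsmoothness, in convex order, at a logarithmic price. No $\ell_1$ structure, rank bound or distributional assumption is needed, provided the tilt may depend on the data. It remains open to find the exact power of the logarithm, and to achieve running time polynomial in $\log(1/r)$.

## A OMITTED PROOFS FOR SECTION 3

Primes denote the corresponding objects for a neighboring dataset. We first record a standard estimate. Let $H_1$ and $H_2=H_1+\varphi$ be closed, proper and convex, where $\varphi$ is $C$-Lipschitz. Put $p_i=\mathrm{prox}_{hH_i}(w)$. Adding the strong convexity inequalities at the two minimizers gives $\|p_1-p_2\|^2/h\le\varphi(p_1)-\varphi(p_2)$. Hence
$$\|\mathrm{prox}_{hH_1}(w)-\mathrm{prox}_{hH_2}(w)\|\le hC.\tag{5}$$

### A.1 PROOF OF LEMMA 3.1: PROPERTIES OF $P_t$

*Part 1.* The proximal map $P_0$ is 1-Lipschitz, with values in $\operatorname{dom}\psi\subseteq\mathcal B(R)$. If $P_t$ has these two properties, so does its average $\overline P_t$. The map $p\mapsto\overline P_t((w+p)/2)$ is then a $\frac12$-contraction. It has a unique fixed point $P_{t+1}(w)$, which lies in $\mathcal B(R)$. Moreover,
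$$\|P_{t+1}(w)-P_{t+1}(v)\|\le\tfrac12\|w-v\|+\tfrac12\|P_{t+1}(w)-P_{t+1}(v)\|,$$
so $P_{t+1}$ is 1-Lipschitz.

*Part 2.* The objectives $G$ and $G'$ differ by a $2L$-Lipschitz function. By (5), $P_0$ has sensitivity at most $2Lh=\Delta$. Averaging does not increase sensitivity. By (1) and induction,
$$\|P_{t+1}(w)-P'_{t+1}(w)\|\le2^t\Delta+\tfrac12\|P_{t+1}(w)-P'_{t+1}(w)\|,$$
which gives the bound $2^{t+1}\Delta$.

*Part 3.* Since $\rho\le1$, we have $\sigma\ge1$ and $\mu_T\ge2R$. Differentiating the Gaussian density gives, for unit vectors $a$ and $v$,
$$\langle a,\nabla\overline P_T(u)v\rangle=\mu_T^{-1}\,\mathbb E\big[\langle a,P_T(u+\mu_T\xi)\rangle\langle v,\xi\rangle\big]\le R/\mu_T\le\tfrac12 .$$
So the fixed point exists and is unique. By part 2, $\|u_T-u_T'\|\le\frac12\|u_T-u'_T\|+2^T\Delta$.

*Part 4.* For $t=0$ this is the gradient formula for the Moreau envelope. Assume it for $t$, and let $W=\mathbb EV_t(\cdot+\mu_t\xi)$. Then $W$ is convex and $h_t\nabla W(u)=u-\overline P_t(u)$. By (1), the point $u=(w+P_{t+1}(w))/2$ satisfies
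$$u+h_t\nabla W(u)=2u-P_{t+1}(w)=w.$$
Thus $u=\mathrm{prox}_{h_tW}(w)$, and $\nabla V_{t+1}(w)=(w-u)/h_t=(w-P_{t+1}(w))/h_{t+1}$. ∎

### A.2 PROOF OF THEOREM 3.2: PRIVACY GUARANTEE

By Lemma 3.1(3), Step 2 is a Gaussian mechanism with parameter $(2^{T+1}\Delta)^2/(2\mu_T^2)=2/\sigma^2$. For a fixed $w_{t+1}$, Lemma 3.1(2) shows that $u_t$ has sensitivity at most $2^t\Delta$. Each iteration of Step 3 thus costs $1/(2\sigma^2)$. The total is $(T+4)/(2\sigma^2)=\rho$, and Step 4 is post-processing. ∎

## B OMITTED PROOFS FOR SECTION 4

### B.1 PROOF OF LEMMA 4.1: THE MARTINGALE

Under the conditioning, $u_t$ is fixed and $w_t=u_t+\mu_t\xi_t$. The map $w\mapsto w-P_t(w)$ is 2-Lipschitz, so $M_t$ is Lipschitz in $\xi_t$ with constant $2\cdot2^{-t}\mu_t=2\sigma\Delta$.

The conditional mean of $M_t$ is $2^{-t}(u_t-\overline P_t(u_t))$. For $t=T$ it is zero by the choice of $u_T$. For $t<T$, equation (1) gives $\overline P_t(u_t)=P_{t+1}(w_{t+1})$, so the mean is
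$$2^{-t}\Big(\frac{w_{t+1}+P_{t+1}(w_{t+1})}2-P_{t+1}(w_{t+1})\Big)=M_{t+1}.\qquad∎$$

### B.2 PROOF OF LEMMA 4.2: LIPSCHITZ IMAGES

Let $W$ and $\widetilde W$ be independent standard Brownian motions in $\mathbb R^d$. For $s<1$, the map $\Phi_s(x)=\mathbb E\Phi(x+\sqrt{1-s}\,\xi)$ is smooth and $C$-Lipschitz, and it solves the backward heat equation. Its Jacobian $J_s=\nabla\Phi_s(W_s)$ has operator norm at most $C$. Itô's formula gives
$$X:=\Phi(W_1)-\mathbb E\Phi(W_1)=\int_0^1J_s\,dW_s .$$
Put $Y=\int_0^1(C^2I-J_sJ_s^\top)^{1/2}\,d\widetilde W_s$. The sum of the two integrals up to time $s$ is a continuous martingale with quadratic covariation $C^2sI$. By Lévy's characterization, $X+Y\sim\mathcal N(0,C^2I)$. Since $\mathbb E[Y\mid W]=0$, Jensen's inequality gives $\mathbb E\phi(X)\le\mathbb E\phi(X+Y)$ for every convex $\phi$. ∎

### B.3 PROOF OF THEOREM 4.3: M-OP PERFORMANCE

Privacy is Theorem 3.2. Define $\widetilde\theta=P_0(w_0)$ and $b=-M_0/h$. The optimality condition of the proximal problem is
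$$-b=(w_0-\widetilde\theta)/h\in\partial G(\widetilde\theta).$$
So $\widetilde\theta$ minimizes $G+\langle b,\cdot\rangle$. The functions $G$ and $\psi$ differ by an $nL$-Lipschitz function, and (5) gives $\|\widehat\theta-\widetilde\theta\|\le hnL=r$.

Let $C=2\sigma\Delta$, and let $Z_t\sim\mathcal N(0,tC^2I)$ be independent of the algorithm. Fix a convex $\phi$. It has an affine minorant, so the expectations below exist in $(-\infty,\infty]$. Condition on $Z_t$ and on $\xi_T,\dots,\xi_{t+1}$. By Lemmas 4.1 and 4.2, the increment $M_t-M_{t+1}$ is then dominated by an independent copy of $C\xi$. Hence
$$\mathbb E\phi(M_t+Z_t)\le\mathbb E\phi(M_{t+1}+Z_{t+1}).$$
Chaining over $t=0,\dots,T$ gives $M_0\preceq C\sqrt{T+1}\,\xi$. Now
$$C^2(T+1)=2\Delta^2(T+4)(T+1)/\rho\le2\Delta^2(T+3)^2/\rho.$$
Centered isotropic Gaussians increase in convex order with their variance, so (4) follows. Finally, $\Delta/h=2L$, $2\sqrt2\le3$, and $T=\lceil\log_2(nR/r)\rceil$. By symmetry of $\xi$, we get $b\preceq\nu\xi$. ∎

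### B.4 PROOF OF COROLLARY 4.4: GENERALIZATION RISK

Step 3 can be written as $w_t=w_{t+1}-2^tM_{t+1}+\mu_t\xi_t$. Therefore
$$\widetilde\theta=u_T+\sum_{t=0}^T\mu_t\xi_t-M_0-\sum_{t=1}^T2^{t-1}M_t .$$
Run the algorithm on two fixed neighbors with the same $\xi_t$, and put $Y_t=M_t-M'_t$. Then $Y_T,\dots,Y_0$ is a mean-zero martingale, and $u_T-u'_T$ is deterministic. It follows that
$$\mathbb E\langle Y_0,\widetilde\theta-\widetilde\theta'\rangle=-\mathbb E\|Y_0\|^2-\sum_{t=1}^T2^{t-1}\mathbb E\|Y_t\|^2\le0 .$$
We also have $M_0/h\in\partial G(\widetilde\theta)$ and $M'_0/h\in\partial G'(\widetilde\theta')$. Both objectives are $2n\lambda$-strongly convex, so
$$\langle Y_0/h,\widetilde\theta-\widetilde\theta'\rangle\ge2n\lambda\|\widetilde\theta-\widetilde\theta'\|^2-2L\|\widetilde\theta-\widetilde\theta'\|.$$
Taking expectations and using Jensen's inequality gives $\mathbb E\|\widetilde\theta-\widetilde\theta'\|\le L/(n\lambda)$.

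Replacing one record thus changes the expected loss at any test point by at most $L^2/(n\lambda)$. By the stability lemma of Bousquet & Elisseeff (2002), the same quantity bounds the expected gap between the population and empirical risks of $\widetilde\theta$.

Strong convexity also gives
$$G(\widetilde\theta)-G(\theta^*)\le\langle b,\theta^*-\widetilde\theta\rangle-n\lambda\|\widetilde\theta-\theta^*\|^2\le\frac{\|b\|^2}{4n\lambda}.$$
Divide by $n$, and use $\mathbb E\|b\|^2\le d\nu^2$ and $\|\widehat\theta-\widetilde\theta\|\le R/n$. The excess risk is at most
$$\lambda R^2+\frac{L^2}{n\lambda}+\frac{d\nu^2}{4n^2\lambda}+\frac{LR}n .$$
Substituting $\lambda$ proves the claim. ∎

### B.5 PROOFS OF COROLLARIES 4.5 AND 4.6: SPECIAL CASES

The values of $\nu$ and $\gamma$ do not depend on $\psi$, so $\psi$ may be defined using $\gamma$. We work on the event $\|b\|_\infty\le\gamma$ from (2).

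*Corollary 4.5.* Comparing the tilted objective at $\widetilde\theta$ and at $0$ gives
$$\gamma\|\widetilde\theta\|_1\le2\gamma\|\widetilde\theta\|_1+\langle b,\widetilde\theta\rangle\le nB.$$
Hence $\|\widetilde\theta\|\le nB/L<R$, and the ball constraint is inactive. The optimality condition is $g+2\gamma v+b=0$, where $g$ is a subgradient of the summed loss and $\|v\|_\infty\le1$. So $\|g\|_\infty\le3\gamma$. ∎

*Corollary 4.6.* Let $f(\theta;z_i)$ be the maximum value in (3). It is convex, nonnegative and $L$-Lipschitz, with $f(0;z_i)\le1$. By strong concavity of the maximand, $\nabla f(\theta;z_i)=-x_i(\theta)$, and $x_i(\cdot)$ is $L^2/\eta$-Lipschitz.

Run M-OP with $\psi(\theta)=\langle c-2\gamma\mathbf 1,\theta\rangle$ on $\mathbb R_+^d\cap\mathcal B(R)$. Put $\widetilde c=c-2\gamma\mathbf 1+b$, so that
$$\gamma\le c_j-3\gamma\le\widetilde c_j\le c_j-\gamma .$$
Comparison with $0$ gives $\gamma\|\widetilde\theta\|_1\le n$, so the ball constraint is inactive. Optimality on the orthant gives $\sum_ix_i(\widetilde\theta)\le\widetilde c$, with equality in each coordinate where $\widetilde\theta_j>0$.

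The actual demand $S=\sum_ix_i(\widehat\theta)$ differs from $\sum_ix_i(\widetilde\theta)$ by at most $nL^2r/\eta=L\le\gamma$ in norm. Therefore
$$S\le c,\qquad S_j\ge c_j-4\gamma\quad\text{whenever }\widetilde\theta_j>0.\tag{6}$$
Since $\widehat\theta_j>r$ implies $\widetilde\theta_j>0$, parts 1 and 2 follow.

For part 3, let $(x_i^*)$ be an optimal allocation, $S^*=\sum_ix_i^*$, and $\kappa=1-4\gamma/c_{\min}$. Then $\kappa x_i^*\in X_i$ and $v_i(\kappa x_i^*)\ge\kappa v_i(x_i^*)$. Comparing $x_i(\widehat\theta)$ with $\kappa x_i^*$ in (3) and summing gives
$$\sum_iv_i(x_i(\widehat\theta))\ge\kappa\,\mathrm{OPT}+\langle\widehat\theta,S-\kappa S^*\rangle-n\eta/2 .$$
Because $c_j-4\gamma\ge\kappa c_j\ge\kappa S_j^*$, (6) implies $\langle\widetilde\theta,S-\kappa S^*\rangle\ge0$. Replacing $\widetilde\theta$ by $\widehat\theta$ loses at most $2nLr=2\eta$. The additive loss is therefore at most $n\eta/2+2\eta\le3n\eta$. ∎

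### B.6 PROOF OF THEOREM 4.7: LOWER BOUNDS

We may assume $K\le n-1$. For $1\le j\le N$, put $y_j=3rj$ and $I_j=[y_j-r,y_j+r]$. The intervals are disjoint, and each $y_j$ is interior to the domain. Choose $g_j\in\partial\psi(y_j)$, so that $|g_j|\le\Lambda$. Since $KL>\Lambda+2s$, Markov's inequality for $b^2$ gives, on every dataset,
$$\Pr\big[|b+g_j|<KL\big]\ge3/4.\tag{7}$$
Call a record *null* if $a=0$.

*Part 1.* Let $\mathcal D_0$ consist of null records. On $\mathcal D_0$, the output lies in some $I_j$ with probability at most $1/N$. Replace $K$ records by $(1,y_j)$. On the event in (7), zero is interior to the subdifferential of the tilted objective at $y_j$. Then $y_j$ is the unique minimizer, and $\widehat\theta\in I_j$. Group privacy and data processing for KL divergence give
$$K^2\rho\ge\tfrac34\ln N-\ln2\ge\tfrac12\ln N.$$

*Part 2.* For each integer $i$ with $|i|\le K$, form $\mathcal D_i$ from $|i|$ copies of $(1,-R\operatorname{sign}i)$, padded with null records. Its summed loss has constant slope $iL$ on the domain. Form $\mathcal D_{i,j}$ by replacing one null record with $(1,y_j)$.

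On $\mathcal D_{i,j}$, the point $y_j$ is the unique minimizer whenever $|b+g_j+iL|<L$. Privacy therefore gives
$$\Pr\big[|b+g_j+iL|<L\big]\le e^\varepsilon\Pr_{\mathcal D_i}[\widehat\theta\in I_j]+\delta .$$
Sum over $i$ and $j$. For fixed $j$, the events on the left cover the event in (7). Since $b$ has the same law on all datasets, the left sides sum to at least $3N/4$. By disjointness of the $I_j$, the right sides sum to at most
$$(2K+1)(e^\varepsilon+N\delta)\le3K(e^\varepsilon+N\delta).$$
Rearranging proves the claim. ∎

## C OMITTED PROOF FOR SECTION 5

### C.1 PROOF OF THEOREM 5.1: SIMULATION

*Estimators.* Let $q=3/4$. We define random estimates $U_{t,\ell}(w)$ of $P_t(w)$. Set $U_{t,0}=0$. For $\ell\ge1$, let $U_{0,\ell}(w)$ be one solver call with error at most $Rq^\ell$, and define
$$\overline U_{t,\ell}(u)=\sum_{j=1}^\ell4^{j-\ell}\sum_{i=1}^{4^{\ell-j}}\Big[U_{t,j}(u+\mu_t\xi_{j,i})-U_{t,j-1}(u+\mu_t\xi_{j,i})\Big],$$
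$$U_{t+1,\ell}(w)=\overline U_{t,\ell}\Big(\frac{w+U_{t+1,\ell-1}(w)}2\Big).$$
The $\xi_{j,i}$ are independent standard Gaussians, and every recursive call uses fresh randomness. The argument of $\overline U_{t,\ell}$ is computed once. To estimate $u_T$, set $X_0=0$ and $X_\ell=\overline U_{T,\ell}(X_{\ell-1})$.

*Error.* Let $A_t=24^tR$. We claim that the root mean square (RMS) error of $U_{t,\ell}(w)$ is at most $A_tq^\ell$ for all $w$. This is clear if $t=0$ or $\ell=0$. Assume it for $t$ and all $\ell$.

The mean of $\overline U_{t,\ell}(u)$ telescopes to $\mathbb EU_{t,\ell}(u+\mu_t\xi)$, which is within $A_tq^\ell$ of $\overline P_t(u)$. Both terms in a bracket estimate the same value of $P_t$, so the bracket has RMS norm at most $A_t(q^j+q^{j-1})=\frac73A_tq^j$. The brackets are independent. The RMS deviation of $\overline U_{t,\ell}(u)$ from its mean is therefore at most
$$\sum_{j=1}^\ell2^{j-\ell}\cdot\tfrac73A_tq^j\le\tfrac73A_tq^\ell\sum_{i\ge0}(2/3)^i=7A_tq^\ell .$$
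So $\overline U_{t,\ell}(u)$ estimates $\overline P_t(u)$ with RMS error at most $8A_tq^\ell$.

By (1), Lemma 3.1(1) and induction on $\ell$, the RMS error of $U_{t+1,\ell}$ is at most
$$8A_tq^\ell+\tfrac12A_{t+1}q^{\ell-1}=A_{t+1}q^\ell .$$
This proves the claim. By Lemma 3.1(3) and $\|u_T\|\le R$, the same calculation bounds the RMS error of $X_\ell$ by $A_{T+1}q^\ell$.

*Cost.* Let $C_{t,\ell}$ be the number of solver calls made by $U_{t,\ell}$. Then $C_{t,0}=0$, $C_{0,\ell}\le1$, and
$$C_{t+1,\ell}\le C_{t+1,\ell-1}+\sum_{j=1}^\ell4^{\ell-j}(C_{t,j}+C_{t,j-1}).$$
Induction gives $C_{t,\ell}\le3^t8^\ell$, because $\frac38+\frac94\le3$. Likewise, $X_\ell$ uses at most $3^{T+1}8^\ell$ calls.

*Total variation.* Run Algorithm 1 with $X_\ell$ in place of $u_T$, and with $U_{t+1,\ell}$ in place of $P_{t+1}$. Two Gaussians with covariance $\mu_t^2I$ are at total variation distance at most $1/(2\mu_t)$ times the distance between their means. Coupling the two runs step by step bounds the overall distance by
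$$\sum_{t=0}^T\frac{A_{T+1}q^\ell}{2\mu_t}\le\frac{A_{T+1}q^\ell}\Delta\le48^{T+1}q^\ell,$$
where we used $\sigma\ge1$ and $2^T\Delta\ge2R$.

Take $\ell=\lceil\log_{4/3}(48^{T+1}/\beta)\rceil$. The run makes at most $(T+1)3^{T+1}8^\ell$ solver calls, and accuracy $Rq^\ell$ suffices for each. Since $2^T\le2nR/r$, both quantities have the stated form. ∎
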